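# WORST-CASE COMBINATORIAL COMPLEXITY OF DISCRETE APPROXIMATIONS OF SECOND ORDER POLYHEDRAL DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** An autonomous Bolza problem for a second order polyhedral differential inclusion on $[0,1]$ is fixed and then discretized with step $h=1/N$. We show that the value function of the resulting linear program has $2^{\Theta(N)}$ affine pieces in the worst case. For the Euler scheme and one fixed integrand, the lower bound holds on a nonempty open set of inclusions in $\mathbb R^4$. It also holds for the set reachable from rest under the constraint $x\ge0$. A single example in $\mathbb R^8$ gives at least $2^{N-5}$ pieces for both Euler schemes and for exact sampling. Moreover, every autonomous second order polyhedral discrete problem with bounded graph is reproduced, from scaled initial data, by the Euler approximations of a point mass $x''\in U$, $x\ge0$, where the polytope $U$ does not depend on $h$. For the first order inclusion $x'\in U$, the number of pieces is polynomial in $N$.

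**Key words:** *polyhedral, discrete-approximation, value function, reachable set, lower bound*

**Mathematics Subject Classification:** *49M25, 34A60, 90C31, 90C05, 52B05*

## 1 Introduction

We compare the autonomous forms of three problems studied by Mahmudov [11]. The first is the discrete problem

$$(P_D)\qquad \text{minimize}\ \sum_{k=0}^{T}g_0(\xi_k)\quad\text{subject to}\quad \xi_{k+2}\in G(\xi_k,\xi_{k+1}),\quad k=0,\dots,T-2,$$

with $\xi_0,\xi_1$ given. The second is the continuous problem

$$(P_C)\qquad\begin{aligned}&\text{minimize}\ \int_0^1g(x(t))\,dt+\varphi_0(x(1))\\ &\text{subject to}\quad x''(t)\in F(x(t),x'(t))\ \text{ a.e.},\quad x(0)=\alpha_0,\quad x'(0)=\alpha_1 .\end{aligned}$$

Here $g_0,g,\varphi_0$ are finite convex polyhedral functions, and

$$F(x,v)=\{u:\ P_0x+P_1v-Qu\le d\}\tag{1.1}$$

with $m\times n$ matrices $P_0,P_1,Q$. The mapping $G$ has the same form. The third problem is the Euler approximation of $(P_C)$. With $h=1/N$ and $\Delta_hx(t)=(x(t+h)-x(t))/h$, it reads

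$$(P_{DA})\qquad\begin{aligned}&\text{minimize}\ \sum_{k=0}^{N-2}hg(x_h(kh))+\varphi_0(x_h(1-h))\\ &\text{subject to}\quad \Delta_h^2x_h(t)\in F(x_h(t),\Delta_hx_h(t)),\quad t=0,h,\dots,1-2h,\\ &\phantom{\text{subject to}\quad} x_h(0)=\alpha_0,\quad \Delta_hx_h(0)=\alpha_1 .\end{aligned}$$

Its optimal value is denoted by $V_h(\alpha_0,\alpha_1)$.

For a polyhedron $K$, let $\nu(K)$ be the least number of linear inequalities that define it. For a polyhedral function, put $\nu(V)=\nu(\operatorname{epi}V)$. If $V$ is finite, this is the number of its affine pieces.

In [11], $(P_{DA})$ is reduced to a problem of type $(P_D)$, and its solutions are characterized by an Euler–Lagrange inclusion with complementary slackness. The characterization leaves open which constraints are active. A natural improvement would resolve it into an explicit list of cases, of size polynomial in $N$. The relevant quantity is $\nu(V_h)$: for finite $V_h$, it is the least number of dual solutions that suffice to certify optimality for all initial data.

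There are reasons to expect a polynomial bound. The data and the time interval are fixed, and each step moves the state only slightly. For a linear system with controls in a polytope and no state constraints, the discrete reachable set is a Minkowski sum of $O(N)$ polytopes of bounded size, so it has polynomially many faces [8].

Exponential lower bounds are classical in parametric linear programming; see Murty [12], Goldfarb [7], Amenta and Ziegler [1], and the application in [6]. In fact, Goldfarb's cube is the trajectory set of a scalar second order discrete inclusion. To write it in the form $(P_{DA})$, however, one needs coefficients of order $h^{-1}$ and $h^{-2}$, and hence a different differential inclusion for every step. The value functions with infinitely many pieces in [5] concern discrete time and an infinite horizon. In explicit model predictive control [2, 3], the number of pieces governs the size of the controller. Lamakani and Pistikopoulos [9, 10] have recently compared, on examples, the numbers of regions of a continuous problem and of its discretizations. We know of no earlier superpolynomial lower bound for the discretizations of one fixed autonomous problem.

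In Section 2 we give two constructions for nonnegative sequences with constrained second differences. In both, the sequence circles the vertex of the orthant, and at each step some coordinate must brake as hard as it can.

In Section 3 we show that the trivial bound $\nu(V_h)\le2^{O(N)}$ cannot be improved, even for a generic mapping (1.1) with $n=4$ and $m=9$. We then prove a converse of the reduction in [11] for mappings $G$ with bounded graph. This yields a lower bound in $\mathbb R^8$ that also covers the implicit Euler scheme and exact sampling.

In Section 4 we prove a polynomial bound for $x'\in U$. Thus, when the right-hand side is a constant polytope, exponential growth first appears at order two.

## 2 Complexity of Second Order Polyhedral Discrete Inclusions

An asterisk denotes transposition, and superscripts $i$ denote coordinates. Taking a preimage under an affine map does not increase $\nu$. In particular,

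$$\nu(\{V\le0\})\le\nu(V).\tag{2.1}$$

All our upper bounds use the following standard fact.

**Lemma 2.1.** If $K=\{a:\ Aa+Mw\le c\text{ for some }w\}$ and the system has $r$ rows, then $\nu(K)\le2^r$.

*Proof.* By the Farkas theorem, $K$ is defined by the inequalities $\langle\lambda,c-Aa\rangle\ge0$, one for each extreme ray of the pointed cone $\{\lambda\ge0:M^*\lambda=0\}$. If two nonproportional vectors $\lambda,\lambda'$ of this cone have the same support, then $\lambda\pm\varepsilon\lambda'$ lie in the cone for small $\varepsilon$, so $\lambda$ is not extreme. Hence distinct extreme rays have distinct supports. □

Number the coordinates of $\mathbb R^4$ from $0$ to $3$, and write $e_k$ for the unit vectors, with $k$ read modulo $4$. Let

$$H=\begin{pmatrix}1&0.011&0.0001&0.25\\ 0.25&1&0.01&0.00005\\ 0.00001&0.25&1&0.02\\ 0.01&0.00001&0.25&1\\ 0.00001&0.75&1&0.01\\ -1&0&0&0\\0&-1&0&0\\0&0&-1&0\\0&0&0&-1\end{pmatrix},\qquad \bar d=\begin{pmatrix}1\\1\\1\\1\\1.05\\3\\3\\3\\3\end{pmatrix}.$$

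The rows of $H$ are $H_0,\dots,H_8$. We consider the discrete inclusion

$$S_k(y):=d-B_0y_k-B_1y_{k+1}-B_2y_{k+2}\ge0,\qquad y_k\in\mathbb R^4,\tag{2.2}$$

with data $(B_0,B_1,B_2,d)$ near the *reference data* $(H,-2H,H,\bar d)$. For the reference data, (2.2) says that $Hu_k\le\bar d$, where

$$u_k=y_k-2y_{k+1}+y_{k+2}.\tag{2.3}$$

We shall extend trajectories and multipliers backwards, with two choices at each stage, as in the deformed products of [1, 7]. The difficulty is that the constraints see only $y_k$ and $u_k$, each separately.

**Lemma 2.2.** The following holds for all data in a neighbourhood of the reference data. Let $\sigma\in\{0,1\}$, $y_4=z_4e_0$ and $y_5=z_5e_1$, where $(z_4,z_5)\in[0.9,1.2]\times[0,1.2]$. Then there are $z_0,\dots,z_3\in(1,1.2)$ and $w\ge0$ such that

$$y_0=z_0e_0,\quad y_1=z_1e_1,\quad y_2=z_2e_2+we_1,\quad y_3=z_3e_3$$

satisfy (2.2) for $k=0,\dots,3$, with row $k$ active at step $k$. Moreover:

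(a) if $\sigma=0$, then $w=0$ and row $4$ is inactive at step $2$;

(b) if $\sigma=1$, then $w>0$ and row $4$ is active at step $2$.

*Proof.* We determine the five unknowns from five linear equations. Four of them say that row $k$ is active at step $k$. The fifth says that $w=0$ if $\sigma=0$, and that row $4$ is active at step $2$ if $\sigma=1$.

Take first the reference data. We have

$$\begin{aligned}u_0&=(z_0,\ w-2z_1,\ z_2,\ 0),& u_1&=(0,\ z_1-2w,\ -2z_2,\ z_3),\\ u_2&=(z_4,\ w,\ z_2,\ -2z_3),& u_3&=(-2z_4,\ z_5,\ 0,\ z_3).\end{aligned}$$

The equations $H_ku_k=1$ become

$$\begin{aligned}z_3&=1+0.02z_4-0.00001z_5,\\ z_2&=1-0.25w+0.04z_3-0.00001z_4,\\ z_1&=1+2w+0.02z_2-0.00005z_3,\\ z_0&=1+0.011(2z_1-w)-0.0001z_2 .\end{aligned}$$

Thus $1<z_3<1.2$, and $H_4u_2=1+0.5w+0.02z_3$. If $\sigma=0$, this number is less than $1.05$. If $\sigma=1$, the fifth equation gives $w=0.1-0.04z_3\in(0,0.06)$. In both cases the system has a unique solution, and we find in turn that $z_2,z_1,z_0\in(1,1.2)$.

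These ranges give the following bounds for $H_iu_k$.

| | $i=0$ | $i=1$ | $i=2$ | $i=3$ | $i=4$ |
|---|---|---|---|---|---|
| $k=0$ | $=1$ | $<0$ | $<0.8$ | $<0.4$ | $<0$ |
| $k=1$ | $<0.4$ | $=1$ | $<0$ | $<0.8$ | $<0$ |
| $k=2$ | $<0.8$ | $<0.4$ | $=1$ | $<0$ | see above |
| $k=3$ | $<0$ | $<0.8$ | $<0.4$ | $=1$ | $<0.92$ |

Rows $5,\dots,8$ are inactive, because all coordinates of the $u_k$ are at least $-2.4$.

So the five equations form a nonsingular system, and every required inequality that is not one of these equations is strict. Since $(z_4,z_5)$ ranges over a compact set, both properties persist under small changes of the data. □

Let $f_0,\dots,f_8$ be the unit vectors of $\mathbb R^9$. With multipliers $\lambda_k\in\mathbb R^9$ of (2.2) we associate

$$\mu_k=B_0^*\lambda_k+B_1^*\lambda_{k-1}+B_2^*\lambda_{k-2}.\tag{2.4}$$

This is the discrete Euler–Lagrange equation of [11] for zero cost, with $\mu_k$ as the multiplier of the constraint $y_k\ge0$.

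**Lemma 2.3.** The following holds for all data in a neighbourhood of the reference data. Let $\sigma\in\{0,1\}$, $\lambda_3=a_3f_3$ and $\lambda_4=a_4f_0$, where $a_3>0$ and $0\le a_4\le0.001a_3$. Then there are positive numbers $a_{-1},a_0,a_1,a_2$ with $a_0<0.001a_{-1}$, and $s\in[0,1)$, such that the multipliers

$$\lambda_{-1}=a_{-1}f_3,\quad\lambda_0=a_0f_0,\quad\lambda_1=a_1f_1,\quad\lambda_2=a_2\big((1-s)f_2+sf_4\big)$$

give $\mu_k\ge0$ and $\langle\mu_k,e_k\rangle=0$ for $k=1,\dots,4$. Moreover:

(a) if $\sigma=0$, then $s=0$ and $\langle\mu_2,e_1\rangle>0$;

(b) if $\sigma=1$, then $s>0$ and $\langle\mu_2,e_1\rangle=0$.

*Proof.* By homogeneity we may take $a_3=1$. Consider the reference data, and let $s\in[0,1]$ be arbitrary for the moment. The row used at step $2$ is

$$(1-s)H_2+sH_4=(0.00001,\ 0.25+0.5s,\ 1,\ 0.02-0.01s).$$

The equations $\langle\mu_k,e_k\rangle=0$, $k=4,3,2,1$, form a nonsingular triangular system for $a_2,a_1,a_0,a_{-1}$. In terms of the ratios $r_k=a_{k+1}/a_k$, its solution is

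$$r_2=\frac{0.00001}{0.02-r_3},\quad r_1=\frac{0.00005}{0.04-0.02s-r_2},\quad r_0=\frac{0.0001}{0.02-r_1},\quad r_{-1}=\frac{0.00001}{0.022-r_0}.$$

Since $0\le r_3\le0.001$, these four ratios are positive and

$$r_2<0.001,\qquad r_1<0.003,\qquad r_0<0.006,\qquad r_{-1}<0.001 .$$

All entries of $H_0,\dots,H_4$ lie in $(0,1]$. Therefore $\mu_k^i/a_{k-2}$ is at least the $i$-th entry of the row used at step $k-2$, minus $2r_{k-2}$.

- For $k=1,3,4$ and $i\not\equiv k\pmod4$, that entry is at least $0.01$, while $2r_{k-2}<0.006$.
- For $k=2$ and $i=0,3$, that entry is at least $0.25$, while $2r_0<0.012$.

So all these coordinates are positive. The only remaining one satisfies

$$\frac{\langle\mu_2,e_1\rangle}{a_1}=\frac{0.011}{r_0}-2+(0.25+0.5s)r_1=0.2-(109.75-0.5s)r_1 .$$

It is positive at $s=0$, where $r_1<0.0013$. It is negative at $s=1$, where $r_1>0.0025$.

The pair $(r_3,s)$ ranges over a compact set, so the nonsingularity and all these strict inequalities persist for nearby data. For such data take $s=0$ if $\sigma=0$. If $\sigma=1$, take a zero in $(0,1)$ of the continuous function $s\mapsto\langle\mu_2,e_1\rangle$. □

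Denote by $K^+_T$ the set of initial pairs $(y_0,y_1)$ of nonnegative solutions $y_0,\dots,y_T$ of (2.2). Denote by $K_T^-$ the set of initial pairs of infinite nonnegative solutions with $y_k=0$ for all $k\ge T$.

**Theorem 2.4.** There is an open neighbourhood $\mathcal N$ of the reference data with the following property. For data in $\mathcal N$, every integer $J\ge1$ and every polyhedron $K$ with $K^-_{4J+1}\subset K\subset K^+_{4J+1}$, one has $\nu(K)\ge2^{J-1}$.

*Proof.* Choose $\mathcal N$ so that Lemmas 2.2 and 2.3 hold and, coordinatewise,

$$d>0,\qquad 0.9B_0e_0<d,\qquad B_2^*f_3>0 .$$

Fix a word $\sigma=(\sigma_0,\dots,\sigma_{J-1})\in\{0,1\}^J$.

Put $y_{4J}=0.9e_0$ and $y_k=0$ for $k>4J$. Then (2.2) holds for $k\ge4J$. For $j=J-1,\dots,0$, apply Lemma 2.2 with the letter $\sigma_j$ and with times shifted by $4j$. This gives a nonnegative solution $y^\sigma$. Its initial pair $b_\sigma$ belongs to $K^-_{4J+1}$ and to the plane

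$$\Pi=\{(z_0e_0,z_1e_1):z_0,z_1\in\mathbb R\}.$$

Next put $\lambda_{4J-1}=f_3$ and $\lambda_k=0$ for $k\ge4J$, and apply Lemma 2.3 in the same way. We obtain $\lambda_k\ge0$ and $\mu_k\ge0$, including $\mu_{4J+1}=B_2^*f_3$. By (2.4), the variables $y_2,\dots,y_{4J+1}$ cancel in

$$\ell_\sigma=\sum_{k=0}^{4J-1}\langle\lambda_k,S_k(y)\rangle+\sum_{k=2}^{4J+1}\langle\mu_k,y_k\rangle .\tag{2.5}$$

Hence $\ell_\sigma$ is an affine function of $(y_0,y_1)$. Every term of (2.5) is nonnegative on a nonnegative solution, so $\ell_\sigma\ge0$ on $K$. Every term vanishes on $y^\sigma$, so $\ell_\sigma(b_\sigma)=0$.

Let $\tau$ be another word, with $\tau_j\ne\sigma_j$, and evaluate (2.5) on $y^\tau$.

- If $\sigma_j=0$ and $\tau_j=1$, then both $\mu_{4j+2}$ and $y^\tau_{4j+2}$ have a positive $e_1$-coordinate.
- If $\sigma_j=1$ and $\tau_j=0$, then at step $4j+2$ row $4$ has a positive multiplier and a positive slack.

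In either case $\ell_\sigma(b_\tau)>0$.

It follows that the $2^J$ points $b_\sigma$ are distinct. No three are collinear, since the function belonging to the middle one would vanish there and be positive at the other two. Also, $\ell_\sigma$ is not constant on $\Pi$, so $b_\sigma$ is a boundary point of $K\cap\Pi$ in $\Pi$.

Consequently any system defining $K$ contains an inequality that is active at $b_\sigma$ but not on all of $\Pi$. Within $\Pi$ such an inequality is active on a line, and hence at no more than two of our points. □

Our second construction reproduces an arbitrary discrete inclusion. Let $\Sigma$ be the standard simplex in $\mathbb R^{q+1}$, and let $\Gamma\subset\Sigma^3$ be a nonempty polytope. A *trajectory of $\Gamma$* is a sequence in which every triple $(\xi_k,\xi_{k+1},\xi_{k+2})$ belongs to $\Gamma$.

Split $\mathbb R^{4(q+1)}$ into four blocks, numbered modulo $4$. Let $E_i$ be the embedding of $\mathbb R^{q+1}$ as block $i$, and let $m_i(y)$ be the sum of the coordinates of $y$ in that block. Define

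$$\begin{aligned}U_i&=\{E_ia-2E_{i+1}b+E_{i+2}c:\ (a,b,c)\in\Gamma\},\\ U&=\operatorname{conv}\big(U_0\cup U_1\cup U_2\cup U_3\cup\{u:\|u\|_1\le\tfrac12\}\big).\end{aligned}\tag{2.6}$$

Thus $U$ is a polytope with $0$ in its interior. We keep the notation (2.3).

**Theorem 2.5.** Let $y_0=E_0\xi_0$ and $y_1=E_1\xi_1$, where $\xi_0$ and $\xi_1$ each have coordinate sum $1$.

(a) Let $T\ge2$. A sequence $y_0,\dots,y_T$ is nonnegative and satisfies $u_k\in U$ for $k\le T-2$ if and only if $y_k=E_k\xi_k$ for a trajectory $\xi_0,\dots,\xi_T$ of $\Gamma$.

(b) Let $T\ge3$ and $0<\theta\le1$. Suppose that $u_k\in U$ for $k\le T-1$ and that $\bar y_k:=(1-\theta)y_k+\theta y_{k+1}\ge0$ for $k\le T$. Then $y_k=E_k\xi_k$ for $k\le T-1$, where $\xi_0,\dots,\xi_{T-1}$ is a trajectory of $\Gamma$.

*Proof.* We first show that

$$u\in U,\quad m_i(u)\ge1,\quad m_{i-1}(u)\ge0\quad\Longrightarrow\quad u\in U_i .\tag{2.7}$$

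On $U_i,U_{i+1},U_{i+2},U_{i+3}$ the form $m_i$ equals $1,0,1,-2$, respectively. On the ball in (2.6) it is at most $1/2$. Hence $u\in\operatorname{conv}(U_i\cup U_{i+2})$. The form $m_{i-1}$ equals $0$ on $U_i$ and $-2$ on $U_{i+2}$, which proves (2.7).

(a) Sufficiency is immediate from (2.6). For necessity, suppose that $y_k=E_k\xi_k$ and $y_{k+1}=E_{k+1}\xi_{k+1}$, with coordinate sums $1$. From $y_{k+2}=u_k-y_k+2y_{k+1}\ge0$ we get $m_k(u_k)\ge1$ and $m_{k-1}(u_k)\ge0$. By (2.7), there is $(a,b,c)\in\Gamma$ with

$$y_{k+2}=E_k(a-\xi_k)+2E_{k+1}(\xi_{k+1}-b)+E_{k+2}c .$$

The first two blocks are nonnegative and have sum zero, so they vanish. Put $\xi_{k+2}=c$ and continue by induction.

(b) Write $m(y)=(m_0(y),\dots,m_3(y))$. Suppose that $m(y_k)=e_k$ and $m(y_{k+1})=e_{k+1}$, where $k\le T-1$. Since $\bar y_{k+1}\ge0$ and $\theta>0$, we have $m_i(y_{k+2})\ge0$ for $i=k-1,k$. Then (2.7) gives $u_k\in U_k$, whence $m(y_{k+2})=e_{k+2}$. By induction this holds for all $k\le T-1$.

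Fix such a $k$. Block $k-1$ of $u_k$ is zero, so this block of $y_k,y_{k+1},y_{k+2}$ has the form $\eta,\eta+\zeta,\eta+2\zeta$. The same block of $\bar y_k$ and of $\bar y_{k+1}$ is nonnegative with sum zero. Thus $\eta+\theta\zeta=\eta+(1+\theta)\zeta=0$, and $\eta=\zeta=0$.

For $2\le j\le T-1$, apply this with $k=j,j-1,j-2$. We find that $y_j$ is supported in block $j$, so $y_j=E_j\xi_j$. For $k\le T-3$, the inclusion $u_k\in U_k$ now says that $(\xi_k,\xi_{k+1},\xi_{k+2})\in\Gamma$. □

We shall apply Theorem 2.5 to the scalar inclusion with graph

$$\Gamma_0=\{(a,b,c)\in[0,1]^3:\ c\le4b+1-2|4a-b-1|\}.\tag{2.8}$$

It expresses the known approximation of a parabola by iterated tent maps, used by Yarotsky [15]. Ben-Tal and Nemirovski [4] fold the circle in a similar way.

**Lemma 2.6.** Let $T\ge2$. Suppose that a polyhedron $Z\subset\mathbb R^2$ contains the initial pair of every infinite trajectory of $\Gamma_0$, and that every point of $Z$ is the initial pair of a trajectory $\xi_0,\dots,\xi_T$. Then $\nu(Z)\ge2^T/3$.

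*Proof.* Put $s_k=(4\xi_k-\xi_{k+1}-1)/2$ and $D_k=\xi_{k+1}-s_k^2$. The inequality in (2.8) reads $1+s_{k+1}\ge2|s_k|$. Hence

$$D_{k+1}=4\xi_{k+1}-(1+s_{k+1})^2\le4D_k .$$

Since $|s_{T-1}|\le3/2$, we have $D_{T-1}\ge-9/4$. Therefore $D_0\ge-\varepsilon$ on $Z$, where $\varepsilon=9\cdot4^{-T}$.

Conversely, for any $s_0\in[-1,1]$, the formulas $s_{k+1}=2|s_k|-1$ and $\xi_k=(1+s_k)^2/4$ define an infinite trajectory with $\xi_1=s_0^2$.

Use $(s_0,\xi_1)$ as affine coordinates. Over $[-1,1]$, the lower boundary $\psi$ of $Z$ satisfies $s^2-\varepsilon\le\psi(s)\le s^2$. If $\psi$ is affine on an interval of length $l$, comparison of the midpoint with the endpoints gives $l^2/4\le\varepsilon$. So $\psi$ has at least $\varepsilon^{-1/2}=2^T/3$ pieces, and each needs its own inequality. □

## 3 Complexity of the Second Order Polyhedral Discrete-approximation Problem

Introduce one auxiliary variable for each term of the objective in $(P_{DA})$. Lemma 2.1 then gives, for arbitrary data,

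$$\nu(V_h)\le2^{(m+\nu(g))(N-1)+\nu(\varphi_0)+1}.\tag{3.1}$$

To show that the exponent has the right order, we take

$$g(x)=\sum_i\max\{0,-x^i\},\qquad\varphi_0=0.\tag{3.2}$$

Then $K_h=\{V_h\le0\}$ is the set of initial data for which $(P_{DA})$ remains feasible when the inequalities $x\ge0$ are appended to (1.1).

We also consider the set $R_h$ reachable from rest. It consists of the pairs $(x_h(1-h),\Delta_hx_h(1-h))$, where $x_h$ is feasible in $(P_{DA})$ for $\alpha_0=\alpha_1=0$ and is nonnegative at all grid points.

**Theorem 3.1.** Let $n=4$, $m=9$, and let the objective be given by (3.2). There is a nonempty open set $\mathcal O\subset\mathbb R^{9\times4}\times\mathbb R^9$ such that, for $(Q,d)\in\mathcal O$ and arbitrary $P_0,P_1$, the following hold.

(a) The origin is interior to $\operatorname{dom}F$, and $F(0,0)$ is a polytope with $0$ in its interior.

(b) For all sufficiently large $N$, each of $\nu(V_h)$, $\nu(K_h)$ and $\nu(R_h)$ lies between $2^{N/4-3}$ and $2^{17N}$. If $P_0=P_1=0$, this holds for all $N\ge7$.

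*Proof.* Let $\mathcal O$ consist of the pairs $(Q,d)$ such that

$$(-Q,2Q,-Q,d)\in\mathcal N,\qquad d>0,\qquad\{u:Qu\ge0\}=\{0\}.$$

These conditions are open, the last one by compactness of the unit sphere. They hold for $(-H,\bar d)$, because $Hu\le0$ implies $u\ge0$ and $H_0u\le0$, and hence $u=0$. The last two conditions give (a).

Substitute $x_h(kh)=h^2y_k$. The inclusion in $(P_{DA})$ becomes (2.2) with

$$B_0=-Q-hP_1+h^2P_0,\qquad B_1=2Q+hP_1,\qquad B_2=-Q.$$

For small $h$, both $(B_0,B_1,B_2,d)$ and $(B_2,B_1,B_0,d)$ belong to $\mathcal N$. If $P_0=P_1=0$, this is true for every $h$. Let $N\ge7$ and put $J=\lfloor(N-3)/4\rfloor$. Then

$$J\ge1,\qquad 4J+1\le N-2,\qquad J-1\ge N/4-3 .$$

Under the linear isomorphism $(\alpha_0,\alpha_1)=(h^2y_0,h(y_1-y_0))$, the set $K_h$ corresponds to a polyhedron lying between $K^-_{4J+1}$ and $K^+_{4J+1}$. By Theorem 2.4 and (2.1),

$$\nu(V_h)\ge\nu(K_h)\ge2^{J-1}.$$

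For $R_h$, reverse time by putting $x_h(1-kh)=h^2y_k$. Then $y$ solves (2.2) with $B_0$ and $B_2$ interchanged, and the initial conditions become $y_{N-1}=y_N=0$. So $R_h$ is linearly isomorphic to a polyhedron lying between the sets $K^\pm_{4J+1}$ of the interchanged data. Theorem 2.4 applies again.

For the upper bounds, describe each term of (3.2) by one auxiliary variable and two inequalities. Then $\operatorname{epi}V_h$ is a projection of a polyhedron with $17(N-1)+1$ inequalities. The sets $K_h$ and $R_h$ are projections of polyhedra with at most $13N$ inequalities. It remains to use Lemma 2.1. □

**Remark 3.2.** The trajectories used in this proof, together with their difference quotients, stay within $O(h)$ of the origin. For small $h$ they are therefore interior to $\operatorname{dom}F$, the condition imposed on trajectories in [11, Theorem 4.1].

The set $K_h$ has interior points, since slow uniform motions near a small positive point are feasible. Suppose that $K_h$ is written as a finite union of polyhedra. Every boundary point of $K_h$ lies on one of the hyperplanes used, so every facet hyperplane must occur. Hence, whatever the cost, an explicit controller in the sense of [2, 3] that lists polyhedral regions with union $K_h$ uses at least $2^{N/4-3}$ inequalities.

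We now prove the converse of the reduction of $(P_{DA})$ to $(P_D)$. Let $G:\mathbb R^q\times\mathbb R^q\rightrightarrows\mathbb R^q$ have a nonempty bounded polyhedral graph. Choose a simplex containing all states that occur in this graph, and write states in barycentric coordinates. The graph becomes a polytope $\Gamma\subset\Sigma^3$.

**Theorem 3.3.** For every such $G$ and every polyhedral $g_0$, there are a polytope $U\subset\mathbb R^{4(q+1)}$ with $0\in\operatorname{int}U$ and a polyhedral function $g$, both independent of $h$, with the following property. For any $N\ge4$ and $\xi_0,\xi_1\in\Sigma$, consider $(P_{DA})$ for

$$x''\in U,\quad x\ge0,\qquad\varphi_0=0,\qquad\alpha_0=h^2E_0\xi_0,\quad\alpha_1=h(E_1\xi_1-E_0\xi_0).$$

Then $x_h(kh)=h^2E_k\xi_k$ defines a bijection from the feasible trajectories of $(P_D)$ with $T=N-2$ onto the restrictions to $[0,1-2h]$ of the feasible trajectories of $(P_{DA})$. This bijection multiplies the objective by $h^3$.

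*Proof.* Take $U$ from (2.6). The mapping equal to $U$ for $x\ge0$ and empty otherwise has the form (1.1). With $x_h(kh)=h^2y_k$, the constraints of $(P_{DA})$ say that $y_0=E_0\xi_0$, $y_1=E_1\xi_1$, and that $y_k\ge0$ and $u_k\in U$ for $k\le N-2$. The values $y_{N-1},y_N$ can always be chosen to satisfy the last two inclusions. So the bijection is that of Theorem 2.5(a).

In barycentric coordinates, $g_0(\xi)=\max_j\langle c_j,\xi\rangle$ for finitely many vectors $c_j$. Put

$$g(x)=\sum_{i=0}^3\max_j\langle c_j,E_i^*x\rangle .$$

Then $hg(h^2E_k\xi_k)=h^3g_0(\xi_k)$. □

Exponential growth is not a defect of the Euler scheme alone. For $x''\in U$ and $\theta\in[0,1]$, consider

$$x_{k+1}=x_k+hv_k+\theta h^2u_k,\qquad v_{k+1}=v_k+hu_k,\qquad u_k\in U.\tag{3.3}$$

The value $\theta=0$ gives the scheme of $(P_{DA})$, and $\theta=1$ gives the implicit Euler scheme. The value $\theta=1/2$ gives the exact solution for a control held constant on each step, which every Runge–Kutta method of order at least two reproduces. Let $V_h^\theta(x_0,v_0)$ be the minimum of $\sum_{k=0}^{N-2}hg(x_k)$ subject to (3.3).

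**Theorem 3.4.** Let $g$ be given by (3.2). There is a polytope $U\subset\mathbb R^8$ with $0\in\operatorname{int}U$ such that $\nu(V_h^\theta)\ge2^{N-5}$ for all $\theta\in[0,1]$ and all $N\ge5$.

*Proof.* Identify $\xi\in\mathbb R$ with $(\xi,1-\xi)$, and let $U$ be the polytope (2.6) built from (2.8). Put $h^2y_k=x_k-\theta hv_k$. Then (3.3) is equivalent to

$$x_k=h^2\big((1-\theta)y_k+\theta y_{k+1}\big),\quad v_k=h(y_{k+1}-y_k),\quad u_k=y_k-2y_{k+1}+y_{k+2}\in U.$$

Setting $y_0=E_0\xi_0$ and $y_1=E_1\xi_1$ makes $(x_0,v_0)$ an affine function of $(\xi_0,\xi_1)\in\mathbb R^2$. Let $Z$ be the preimage of $\{V_h^\theta\le0\}$ under this map.

An infinite trajectory of $\Gamma_0$ gives $y_k=E_k\xi_k\ge0$ and $u_k\in U$. Hence $x_k\ge0$ for all $k$, and its initial pair lies in $Z$.

Conversely, from a point of $Z$ there is a solution with $x_k\ge0$ for $k\le N-2$. Apply Theorem 2.5 with $T=N-2$, using (a) if $\theta=0$ and (b) otherwise. We obtain a trajectory $\xi_0,\dots,\xi_{N-3}$ of $\Gamma_0$.

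Lemma 2.6 and (2.1) now give $\nu(V_h^\theta)\ge\nu(Z)\ge2^{N-3}/3\ge2^{N-5}$. □

**Remark 3.5.** These results concern exact descriptions and give no lower bound for approximating $V_h$ within a prescribed tolerance. Stability under perturbation of $F$ is proved only for the scheme of $(P_{DA})$, with the integrand (3.2) fixed. We do not claim that the dimensions $4$ and $8$ are the least possible.

## 4 Approximation of First Order Polyhedral Differential Inclusions

Let $U\subset\mathbb R^n$ be a nonempty polytope. The counterpart of $V_h$ for the inclusion $x'\in U$ is

$$W_h(\alpha)=\min\Big\{\sum_{k=0}^{N-1}hg(x_k)+\varphi_0(x_N):\ x_0=\alpha,\ x_{k+1}=x_k+hu_k,\ u_k\in U\Big\}.$$

The continuous problem is closely related to separated continuous linear programs, for which piecewise constant optimal controls are known from the work of Pullan [13]; see also Weiss [14]. We use a discrete analogue of this structure that is uniform in $h$ and $\alpha$.

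**Theorem 4.1.** For finite convex polyhedral $g$ and $\varphi_0$, there are constants $C$ and $L$, depending only on $U,g,\varphi_0$, such that $\nu(W_h)\le CN^{L-1}$ for all $N$.

*Proof.* Fix $\alpha$ and an optimal trajectory. By the subdifferential sum and chain rules, there are vectors $p_0,\dots,p_{N-1}$ and $q_k\in\partial g(x_k)$, $1\le k\le N-1$, such that

$$p_k-p_{k-1}=hq_k,\qquad u_k\in A_k:=\operatorname*{argmax}_{u\in U}\langle p_k,u\rangle .$$

Put

$$\delta_k=\frac{g(x_{k+1})-g(x_k)}h,\qquad c_k=\max_{q\in\partial g(x_k)}\ \min_{u\in A_k}\langle q,u\rangle .$$

The polytope $U$ has finitely many faces, and $g$ has finitely many distinct subdifferentials. Hence all $c_k$ lie in a finite set $\mathcal C$ that depends only on $U$ and $g$.

For $u\in A_k$ we have $\langle p_k,u-u_{k-1}\rangle\ge0\ge\langle p_{k-1},u-u_{k-1}\rangle$, so $\langle q_k,u\rangle\ge\langle q_k,u_{k-1}\rangle$. Together with the subgradient inequality at $x_k$, this gives

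$$\delta_{k-1}\le\langle q_k,u_{k-1}\rangle\le\min_{u\in A_k}\langle q_k,u\rangle\le c_k\le\max_{q\in\partial g(x_k)}\langle q,u_k\rangle\le\delta_k .\tag{4.1}$$

Thus $\delta_0,\dots,\delta_{N-1}$ is nondecreasing, and each component of $\mathbb R\setminus\mathcal C$ contains at most one of its terms. The sequence therefore takes at most $L=2|\mathcal C|+1$ values. In other words, $k\mapsto g(x_k)$ is affine on each of at most $L$ consecutive intervals covering $\{0,\dots,N\}$.

For a partition $\pi:0=k_0<\dots<k_l=N$ with $l\le L$, put $n_j=k_j-k_{j-1}$. Let $W^\pi(\alpha)$ be the minimum of

$$h\sum_{j=1}^l\Big(\frac{n_j+1}2\,g(z_{j-1})+\frac{n_j-1}2\,g(z_j)\Big)+\varphi_0(z_l)\tag{4.2}$$

subject to $z_0=\alpha$ and $z_j-z_{j-1}\in hn_jU$.

Joining the points $z_j$ by uniform motions and using the convexity of $g$, we obtain $W_h\le W^\pi$. For the partition supplied by (4.1), the choice $z_j=x_{k_j}$ is admissible and makes (4.2) equal to $W_h(\alpha)$. Hence

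$$W_h=\min_\pi W^\pi .$$

There are at most $N^{L-1}$ partitions. Each $\operatorname{epi}W^\pi$ is a projection of a polyhedron whose number of inequalities is bounded independently of $N$ and $\pi$. So $\nu(W^\pi)\le C$ by Lemma 2.1. Every affine piece of $W_h$ agrees on an open set with a piece of some $W^\pi$, and the bound follows. □

**Remark 4.2.** The degree in Theorem 4.1 must depend on the data. For $U=[-1,1]^n$, $g(x)=\|x\|_1$ and $\varphi_0=0$, we have

$$W_h(\alpha)=h\sum_{i}\sum_{k=0}^{N-1}\max\{0,|\alpha^i|-kh\},$$

which has $(2N)^n$ pieces.

For reachable sets the contrast between the two orders is sharper still. For $x'\in U$, $x\ge0$, $x(0)=0$, convexity shows that the Euler reachable set at time $1$ equals $U\cap\mathbb R^n_+$ for every $h$. For $x''\in U$, $x\ge0$, started from rest, Theorem 3.1 shows that it can require $2^{N/4-3}$ inequalities.
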